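# Pricing Many Products with the Approximate Gradient: Global Guarantees and Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decision-dependent newsvendor model of Liu and Zhang (2023), the price component of the approximate gradient is minus the estimated sales. Their approximate gradient descent (AGD) algorithm therefore only raises prices, and its only rest points sell nothing. This paper asks how good the prices are that AGD passes on the way, when orders are fixed and $n$ interacting products are priced together. The answer depends on the cosine $\alpha$ of the angle between optimal markups and optimal sales, and not on $n$ or on the size of the decision-dependent effect. Let $\rho(a)\ge1$ solve $\rho e^{1-\rho}=a$. For quasilinear buyers with arbitrary substitutes and complements, the worst-case approximation factor of the best AGD iterate is within $1$ of $2\rho(\alpha)$, which grows like $2\ln(1/\alpha)$. Adding a price-adjustment term and proportional markdowns improves the factor to $\rho(2\alpha/(1+\alpha))$. This is an exact threshold: every larger factor takes a number of sales queries independent of $n$, and every smaller factor takes exponentially many, for any algorithm. If only the law of demand is assumed, the exact threshold is $(1+\sqrt{1-\alpha^2})/\alpha$, and the same algorithm attains it.

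*Key words:* multi-product pricing, approximate gradient, decision-dependent demand, consumer surplus, query complexity

## 1. Introduction

A seller can usually estimate sales at a given price more easily than the response of sales to price. Liu and Zhang (2023) build a pricing method on the first kind of estimate. Their AGD algorithm differentiates the newsvendor cost while holding the demand distribution fixed, and it averages the result over similar historical observations. Their experiments report small optimality gaps.

The update itself gives little reason to expect this. With the distribution held fixed, a higher price always looks better, so AGD raises each price in proportion to its sales for as long as anything is sold. Without a price-adjustment cost, any merit of the method must come from its path rather than its limit.

For one product with a fixed order, the path sweeps the price axis and cannot miss the optimum. Liu and Zhang point out that their algorithm also applies to vector decisions. For $n$ products, however, the path is a single curve in $\mathbb R^n$, drawn without using any elasticity, and revenue may have many local maxima. Must this curve come close to the globally optimal revenue? Could another method do better with the same information? We answer both questions.

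### 1.1. Model and Approach Overview

Let $x\ge0$ be the vector of markups over salvage value, $d(x)$ the expected sales, and $R(x)=\langle x,d(x)\rangle$ the net revenue. With small steps and exact estimates, AGD follows $\dot x=d(x)$. Our analysis combines two facts about this flow.

First, revenue is the growth rate of $\|x\|^2/2$. A path that never earns much must therefore stay near the origin for a long time. Second, for quasilinear buyers the flow is steepest descent on consumer surplus, a convex function. A profitable price vector anywhere forces a large fall in surplus, which a slow path cannot produce.

The paper makes three contributions.

1. We prove a global multiplicative guarantee for AGD, with explicit step-size and estimation errors (Theorem 1). It needs no concavity of revenue, continuity of demand or bound on price sensitivity. For quasilinear buyers the factor is tight up to an additive $2$ (Proposition 2).

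2. We give an anchored variant with a better factor (Theorem 2). It does not need to know $\alpha$, and it approaches the global optimum when $\alpha=1$.

3. We prove that no algorithm with subexponentially many queries improves on the anchored variant, either for quasilinear buyers or under the law of demand alone (Theorem 3).

Section 2 describes the model and algorithms. Section 3 states the guarantees, Section 4 compares them, and Section 5 concludes. Proofs are in the E-Companion.

### 1.2. Relevant Literature

*Decision-dependent optimization.* AGD combines the weights of Bertsimas and Kallus (2020) with the repeated gradient descent of Perdomo et al. (2020). The optimality bounds of Perdomo et al. and of Liu and Zhang (2023) have an error proportional to the sensitivity of the distribution to the decision. Miller et al. (2021) reach the optimum when the full objective is convex. For nonconvex problems, Li and Wai (2024) and Liu et al. (2026) study forms of stationarity. The global method of Jagadeesan et al. (2022) can have exponential cost in the dimension, and Sun and Yu (2026) use mixed-integer programming. We instead bound the best point on a path whose limit may earn nothing.

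*Simple multi-product pricing.* A single price for all items gives a factor logarithmic in the size of the market (Guruswami et al. 2005, Balcan et al. 2008). The closest work to ours is Gallego and Berbeglia (2024). Under a substitutability condition, they show that pricing along a given vector $f$ loses at most a factor $1+\ln(\max_i(x_i^*/f_i)/\min_i(x_i^*/f_i))$, and they extend this to personalized benchmarks. Our algorithms find the direction from aggregate sales and allow complements. Our markdown step uses the identity between revenue and the loss of surplus along a ray, as in Lemma 3.1 of Chawla et al. (2019). Chen et al. (2026) bound the loss from ignoring cross-price effects under diagonal dominance.

*Pricing from revealed preferences.* Reading price adjustment as gradient descent on a convex potential is well established (Cheung et al. 2013). From purchase observations, Roth et al. (2016) maximize profit for homogeneous concave valuations. Ji et al. (2018) maximize welfare for strongly concave valuations and profit for separable ones. Tang et al. (2026) study multiplicative guarantees from pricing queries for one product. We assume neither homogeneity nor separability. To our knowledge, neither the guarantees in terms of $\alpha$ nor the matching thresholds have appeared before.

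## 2. Model Description

### 2.1. Model and Approximation

We use the price-only model of Liu and Zhang with $n$ products. The feature $z$ and the order vector $q$ are fixed. Let $c$ and $s$ be the vectors of purchase costs and salvage values, and write the price vector as $p=s+x$. If the sales vector is $Y\in[0,q]$, the cost is

$$l(x,Y)=-\langle x,Y\rangle+\langle c-s,q\rangle .$$

For one product, $Y=D\wedge q$, where $D$ is demand. The second term is sunk. With $d(x)=\mathbb E[Y\mid p=s+x,z]$, the problem is

$$\mathrm{OPT}=\sup_{x\in X}R(x),\qquad R(x)=\langle x,d(x)\rangle,\qquad X=\{x\ge0:\|x\|\le B\}.$$

Norms are Euclidean, and $L=\|q\|$. When $s=c$, as in production to order, $R$ is the profit. We consider two classes of demand.

**Assumption 1 (Law of demand).** For all $x,y\in X$, $\langle d(x)-d(y),x-y\rangle\le0$.

**Assumption 2 (Consumer surplus).** There is a function $U:X\to\mathbb R$ such that

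$$U(y)\ge U(x)-\langle d(x),y-x\rangle\qquad\text{for all }x,y\in X. \tag{1}$$

Assumption 2 implies Assumption 1. For smooth demand, it adds exactly the symmetry of cross-price effects.

Suppose that in each random scenario, sales maximize $u(y)-\langle p,y\rangle$ over a set of bundles $y$, where neither $u$ nor the set depends on price. Then the expected maximum satisfies (1). This covers any population of quasilinear buyers when stock is ample or efficiently allocated. Assumption 2 also holds for unrelated products with decreasing expected sales. Other rationing rules may violate both assumptions.

The approximate gradient is $-\hat d(x)$, where $\hat d(x)$ is a weighted average of observed sales vectors. We call one evaluation of $\hat d$ a *query*, and $\langle x,\hat d(x)\rangle$ the *estimated revenue*.

**Assumption 3 (Accuracy).** Every query returns $\hat d(x)\in[0,q]$ with $\|\hat d(x)-d(x)\|\le\xi$.

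With historical weights, $\xi$ is a regression error and generally depends on the dimension. With price experiments it need not. If each of $Q$ queries averages $N$ fresh independent observations, then $\mathbb E\|\hat d-d\|^2\le L^2/N$. Assumption 3 then holds with probability at least $1-QL^2/(N\xi^2)$.

### 2.2. Approximate Gradient Algorithms

**Algorithm 1 (AGD).** *Input:* step size $\eta>0$ and integer $K\ge1$.

1. Start at $x^0=0$.
2. For $k=0,\dots,K$, as long as $x^k\in X$, query $g^k=\hat d(x^k)$ and set $x^{k+1}=x^k+\eta g^k$.
3. Return the queried point $\hat x$ with the largest estimated revenue.

This is the update of Liu and Zhang with a constant step. We return the best iterate because stopping at the first decline in revenue can select an arbitrarily poor local peak, even for one product.

Their price-adjustment cost, with reference price $s$, is $\gamma\|x\|^2$. It changes the update to $x^{k+1}=(1-2\eta\gamma)x^k+\eta g^k$. Our second algorithm takes steps of this form. It chooses the coefficients by the two-halfspace projection of Haugazeau (1968); see also Bauschke and Combettes (2001).

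**Algorithm 2 (Anchored AGD).** *Input:* tolerance $\delta>0$. Put $J=\lceil BL/\delta\rceil$, $x^0=0$ and $k=0$.

1. Query $g^k=\hat d(x^k)$ and the markdowns $(j/J)x^k$ for $1\le j<J$.
2. Let $C_k=\{y\in\mathbb R^n:\langle x^k,y-x^k\rangle\ge0,\ \langle g^k,y-x^k\rangle\ge\delta\}$.
3. If $C_k$ contains a point of norm at most $B$, let $x^{k+1}$ be its point of least norm, increase $k$, and go to step 1.
4. Otherwise return the queried point $\hat x$ with the largest estimated revenue.

The projection takes place in the span of $x^k$ and $g^k$, so it costs $O(n)$ operations.

## 3. Approximation Analysis of the AGD Algorithms

### 3.1. Preliminaries

**Definition 1 (Alignment).** For $\alpha\in(0,1]$, a point $x\in X$ is *$\alpha$-aligned* if $R(x)\ge\alpha\|x\|\|d(x)\|$. Let $\mathrm{OPT}_\alpha$ be the supremum of $R$ over such points.

If some optimum is $\alpha$-aligned, then $\mathrm{OPT}_\alpha=\mathrm{OPT}$. Every optimum with positive revenue is $\mathrm{OPT}/(BL)$-aligned. A smooth optimum also satisfies a bound that involves only local information.

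**Proposition 1 (Alignment of a smooth optimum).** *Let $x^*$ be an interior optimum at which $d$ is differentiable. If $H=-\nabla d(x^*)$ is symmetric positive definite with condition number $\kappa$, then $x^*$ is $2\sqrt\kappa/(1+\kappa)$-aligned.*

The size of $H$ plays no role. Alignment does depend on the relative units of the products, and our results hold in whichever units the algorithm is run.

For $a\in(0,1]$, let $\rho(a)$ be the unique $\rho\ge1$ with $\rho e^{1-\rho}=a$. Then $\rho(1)=1$, and $\rho(a)=\ln(1/a)+\ln\ln(1/a)+1+o(1)$ as $a\to0$. We also write

$$\beta=\frac{2\alpha}{1+\alpha},\qquad \mu=\frac{1+\sqrt{1-\alpha^2}}{\alpha},\qquad\text{so that}\quad\frac{4\mu}{(1+\mu)^2}=\beta. \tag{2}$$

### 3.2. Performance of AGD

**Theorem 1 (Revenue along the AGD path).** *Suppose Assumption 3 holds, and let $\Delta=\eta L^2+B^2/(2\eta K)+3B\xi$. For every $\alpha\in(0,1]$, the output of Algorithm 1 satisfies*

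$$\text{(a)}\quad R(\hat x)\ge\frac{\mathrm{OPT}_\alpha}{2\rho(\alpha)+1}-\Delta\quad\text{under Assumption 2},$$

$$\text{(b)}\quad R(\hat x)\ge\frac{3\alpha}{16}\,\mathrm{OPT}_\alpha-\Delta\quad\text{under Assumption 1}.$$

With $\eta=B/(L\sqrt K)$, the error is $\Delta=3BL/(2\sqrt K)+3B\xi$. It vanishes as the computation and the estimates improve, however strongly demand reacts to price. In the setting of Proposition 1, the factor in (a) is $(1+o(1))\ln\kappa$ for large $\kappa$. The next result shows that (a) is nearly exact.

**Proposition 2 (Tightness for AGD).** *Fix $\alpha\in(0,1)$. For every sufficiently large integer $m$, there is an instance satisfying Assumption 2 with $\mathrm{OPT}_\alpha=\mathrm{OPT}\ge2\rho(\alpha)-1$, on which every iterate of Algorithm 1 with $\eta=1/m$ and $\xi=0$ earns at most $1$. The constants $B$ and $L$ are bounded independently of $m$.*

Thus, as $\Delta\to0$, the worst-case factor of AGD lies between $2\rho(\alpha)-1$ and $2\rho(\alpha)+1$.

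### 3.3. Performance of Anchored AGD

**Theorem 2 (Revenue of anchored AGD).** *Suppose Assumption 3 holds. Algorithm 2 makes at most $J(J^2+1)$ queries, all in $X$. For all $\alpha,\varepsilon\in(0,1]$, its output satisfies*

$$\text{(a)}\quad R(\hat x)\ge\frac{\mathrm{OPT}_\alpha}{\rho(\beta)+\varepsilon}-\frac{5(\delta+B\xi)}{\varepsilon}\quad\text{under Assumption 2},$$

$$\text{(b)}\quad R(\hat x)\ge\frac{\mathrm{OPT}_\alpha}{\mu+\varepsilon}-\frac{5(\delta+B\xi)}{\varepsilon}\quad\text{under Assumption 1}.$$

Both $\rho(\beta)$ and $\mu$ tend to $1$ as $\alpha\to1$. The algorithm need not know which assumption holds.

### 3.4. Optimality Among All Algorithms

One might hope to improve on Theorem 2 by estimating elasticities or by restarting from many points. Neither helps in the worst case, even with noiseless observations.

**Theorem 3 (Exponential lower bound).** *Fix $\alpha\in(0,1)$ and a number $r$ with (a) $1<r<\rho(\beta)$ or (b) $1<r<\mu$. There is $\nu>0$ such that the following holds for all large $n$.*

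*For every randomized algorithm making at most $Q$ adaptive exact queries, there is an instance with $BL=4$ and $\mathrm{OPT}_\alpha\ge\beta$ on which*

$$\Pr\big(R(\hat x)>\beta/r\big)\le2(Q+1)e^{-\nu^2n/2}.$$

*In case (a), the instance satisfies Assumption 2 and $\mathrm{OPT}_\alpha=\mathrm{OPT}=\beta$. In case (b), it satisfies Assumption 1.*

Taking $\delta$ to be a small multiple of $BL$ in Theorem 2 gives the following consequence.

**Corollary 1 (Exact thresholds).** *Fix $\alpha\in(0,1)$ and $C\ge4/\beta$. Consider approximating $\mathrm{OPT}_\alpha$ from exact queries on instances with $BL\le C\cdot\mathrm{OPT}_\alpha$. Under Assumption 2, every factor above $\rho(\beta)$ is attainable with a number of queries independent of $n$. Attaining any factor below $\rho(\beta)$ with constant probability requires $e^{\Omega(n)}$ queries. Under Assumption 1, the same holds with $\mu$ in place of $\rho(\beta)$.*

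## 4. Comparisons

### 4.1. Value of an Adaptive Direction

**Proposition 3 (Loss from a fixed direction).** *For every positive $f\in\mathbb R^n$, there is an instance satisfying Assumption 2 with a $1$-aligned optimum, $BL=4\,\mathrm{OPT}$ and $\mathrm{OPT}\ge\ln n$, on which every multiple of $f$ earns at most $8$.*

Uniform pricing, or pricing along any direction fixed in advance, can therefore lose a factor of order $\ln n$ where AGD loses at most about $3$ and anchored AGD is nearly optimal. A good guess of the direction can be better on other instances. A seller can run both methods and keep the better result.

### 4.2. Value of Symmetric Cross-Price Effects

The table evaluates our formulas.

| $\alpha$ | AGD bound, Assumption 2 | Threshold, Assumption 2 | Threshold, Assumption 1 |
|---|---|---|---|
| 1 | 3 | 1 | 1 |
| 0.8 | 4.65 | 1.57 | 2 |
| 0.5 | 6.36 | 2.19 | 3.73 |
| 0.1 | 10.78 | 4.12 | 19.95 |
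| 0.01 | 16.28 | 6.85 | 199.99 |

Symmetry reduces the threshold from about $2/\alpha$ to about $\ln(1/\alpha)$. In both classes, plain AGD is within a constant factor of the threshold. Under Assumption 2, that constant tends to $2$ as $\alpha\to0$.

## 5. Conclusion

The approximate gradient ignores the effect of price on demand, yet its path has a global revenue guarantee in every dimension. With a price-adjustment term and markdowns, it attains the best factor available to any method that uses subexponentially many sales queries.

Our results keep the order vector fixed. Extending them to joint pricing and ordering of many products remains open, as does locating the worst-case factor of plain AGD within its interval of length $2$.

# E-Companion

## EC.1. Proofs

In the proofs of Theorems 1 and 2, $x^*$ is an arbitrary $\alpha$-aligned point with $R^*=R(x^*)>0$. We write $d^*=d(x^*)$ and $M=\|x^*\|$, so that $M\|d^*\|\le R^*/\alpha$. Taking the supremum over $x^*$ gives the stated bounds. In the constructions we set $s=0$.

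### Proof of Proposition 1

The first-order condition is $d(x^*)=Hx^*$. We use the classical argument for Kantorovich's inequality. If the extreme eigenvalues of $H$ are $a$ and $\kappa a$, then $(\kappa aI-H)(H-aI)\succeq0$. Hence

$$(1+\kappa)a\langle x^*,Hx^*\rangle\ge\|Hx^*\|^2+\kappa a^2\|x^*\|^2\ge2a\sqrt\kappa\,\|x^*\|\|Hx^*\|.\qquad\square$$

### Proof of Theorem 1

Let $\hat V$ be the largest estimated revenue among the queried iterates, and put

$$W_0=\hat V+\frac{\eta L^2}2+\frac{B^2}{2\eta K},\qquad \zeta=\frac{\eta L^2}2+2B\xi,\qquad W=W_0+\zeta .$$

Since $\hat V\le R(\hat x)+B\xi$, we have $W\le R(\hat x)+\Delta$. Let $T=M^2/(2W_0)$, so that $T\le\eta K$.

We first bound the growth of the path. For a queried iterate and $0\le\theta\le\eta$,

$$\|x^k+\theta g^k\|^2\le\|x^k\|^2+2\theta W_0 .$$

By induction, every $k\le T/\eta$ has $\|x^k\|^2\le2\eta kW_0\le M^2$. Each such iterate therefore lies in $X$ and is queried.

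For $0\le t\le T$, define $x_t=x^{\lfloor t/\eta\rfloor}$ and $g_t=g^{\lfloor t/\eta\rfloor}$. Let $\bar x_t=\int_0^tg_\tau\,d\tau$ be the linear interpolation of the iterates. Then

$$\|x_t\|^2\le2W_0t,\qquad\|\bar x_t\|^2\le2W_0t. \tag{EC.1}$$

For $\lambda\in(0,1]$ and $t=\lambda^2T$, it follows that

$$\frac1t\int_0^t\langle d^*,x_\tau\rangle\,d\tau\le\frac23\lambda M\|d^*\|\le\frac{2\lambda}{3\alpha}R^*. \tag{EC.2}$$

*Part (a).* We begin with the usual regret bound for gradient steps (Zinkevich 2003). For $y\in X$,

$$\int_0^t\langle g_\tau,y-\bar x_\tau\rangle\,d\tau=\langle\bar x_t,y\rangle-\tfrac12\|\bar x_t\|^2\le\tfrac12\|y\|^2,$$

$$\int_0^t\langle g_\tau,\bar x_\tau-x_\tau\rangle\,d\tau\le\tfrac12t\eta L^2 .$$

By (1) and Assumption 3, $U(x_\tau)-U(y)\le\langle g_\tau,y-x_\tau\rangle+2B\xi$. So the average surplus $A(t)=t^{-1}\int_0^tU(x_\tau)\,d\tau$ satisfies

$$A(t)-U(y)\le\frac{\|y\|^2}{2t}+\zeta\qquad(y\in X,\ 0<t\le T). \tag{EC.3}$$

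We apply (EC.3) twice. With $y=x^*$ and $t=T$, it gives $A(T)-U(x^*)\le W$. With $y=x_t$ and (EC.1), it gives

$$-tA'(t)=A(t)-U(x_t)\le W\quad\text{for almost every }t.$$

The function $A$ is absolutely continuous on $[\lambda^2T,T]$, so integration yields

$$A(\lambda^2T)-U(x^*)\le W\big(1+2\ln(1/\lambda)\big).$$

In the other direction, (1) gives $U(x_\tau)-U(x^*)\ge R^*-\langle d^*,x_\tau\rangle$. Averaging over $[0,\lambda^2T]$ and using (EC.2), we obtain

$$\Big(1-\frac{2\lambda}{3\alpha}\Big)R^*\le W\big(1+2\ln(1/\lambda)\big).$$

Let $\rho=\rho(\alpha)$ and choose $\lambda=3\alpha/(2\rho+1)\le1$. Then $1/\lambda\le\rho/\alpha=e^{\rho-1}$, so

$$\frac{2\rho-1}{2\rho+1}R^*\le(2\rho-1)W.$$

Hence $R^*\le(2\rho+1)W$.

*Part (b).* Assumption 1 and $R(x_\tau)\ge0$ give $R^*\le\langle d(x_\tau),x^*\rangle+\langle d^*,x_\tau\rangle$. Average over $[0,t]$ with $t=\lambda^2T$. By (EC.1) and (EC.2),

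$$R^*\le\frac{M\|\bar x_t\|}t+B\xi+\frac{2\lambda}{3\alpha}R^*\le\frac{2W}\lambda+\frac{2\lambda}{3\alpha}R^*.$$

The choice $\lambda=3\alpha/4$ gives $R^*\le16W/(3\alpha)$. $\square$

### Proof of Proposition 2

The construction brings in one coordinate at a time, as in the classical lower bounds for subgradient methods (Nesterov 2004).

Let $\Lambda=2\rho(\alpha)-2>0$, $n=\lceil m(e^\Lambda-1)\rceil$ and $\tau_k=1+k\eta$. For $0\le k<n$, define the bundle

$$y_k=\tau_k^{-1}\big(1,\underbrace{\sqrt\eta,\dots,\sqrt\eta}_{k},0,\dots,0\big)\in\mathbb R^n,\qquad\text{so that}\quad\langle y_j,y_k\rangle=1/\tau_{\max(j,k)} .$$

Put $y_n=0$ and $v=y_0+\eta\sum_{k<n}y_k$. A single buyer chooses the bundle $y_i$ that maximizes $\langle v-x,y_i\rangle$, breaking ties toward the largest index. Assumption 2 holds. Let $B=\|v\|$, and let $q$ be the coordinatewise maximum of the bundles. Then $L^2=1+\eta\sum_{1\le k<n}\tau_k^{-2}\le2$.

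*The path.* If $v-x$ is a combination of $y_0,\dots,y_{n-1}$ with positive coefficients, the buyer chooses $y_0$. Thus $x^k=k\eta y_0$ for $k\le m$, and these iterates earn at most $1$.

Suppose $x^{m+k}=y_0+\eta\sum_{j<k}y_j$ with $k<n$. The surplus of $y_i$, for $i<n$, is

$$\eta\sum_{j=k}^{n-1}1/\tau_{\max(i,j)}>0.$$

It is constant for $i\le k$ and strictly smaller for $i>k$. The buyer therefore chooses $y_k$, which continues the induction, and pays $(1+k\eta)/\tau_k=1$. Finally $x^{m+n}=v$, where the buyer chooses $y_n=0$ and the path rests.

*The optimum.* The buyer never pays more than $\max_i\langle v,y_i\rangle=\langle v,y_0\rangle$, and buys $y_0$ at every point $\theta v$ with $0<\theta<1$. Hence

$$\mathrm{OPT}=\langle v,y_0\rangle=1+\eta\sum_{k<n}\tau_k^{-1}\ge1+\Lambda=2\rho(\alpha)-1 .$$

As $m\to\infty$, this value tends to $1+\Lambda$, and

$$\|v\|^2=1+\sum_{k<n}(2\eta+\eta^2/\tau_k)\to2e^\Lambda-1.$$

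So $B$ is bounded, and the squared cosine between $\theta v$ and $y_0$ tends to $(1+\Lambda)^2/(2e^\Lambda-1)$. This limit exceeds $\alpha^2=(1+\Lambda/2)^2e^{-\Lambda}$, because

$$\Big(\frac{1+\Lambda}{1+\Lambda/2}\Big)^2>1+\frac{2\Lambda}{2+\Lambda}\ge2-e^{-\Lambda}.$$

The last inequality is equivalent to $\tanh(\Lambda/2)\le\Lambda/2$. For large $m$, the points $\theta v$ are therefore $\alpha$-aligned, and $\mathrm{OPT}_\alpha=\mathrm{OPT}$. $\square$

### Proof of Theorem 2

Write $\zeta=\delta+B\xi$. We first show that one run serves every possible target.

**Lemma EC.1.** *Algorithm 2 has at most $J^2+1$ iterates, all in $X$. For every $y\in X$, some iterate $x$ satisfies*

$$\|x-y/2\|\le\|y\|/2\qquad\text{and}\qquad\langle d(x),y-x\rangle\le\zeta .$$

*Proof.* By the optimality conditions of the projection, $x^{k+1}$ is a nonnegative combination of $x^k$ and $g^k$. Thus $x^{k+1}\in X$. The two constraints defining $C_k$ give

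$$\|x^{k+1}\|^2\ge\|x^k\|^2+\|x^{k+1}-x^k\|^2\ge\|x^k\|^2+\delta^2/L^2 .$$

So there are at most $B^2L^2/\delta^2\le J^2$ updates.

The inequality $\langle x^k,y-x^k\rangle\ge0$ holds at $k=0$. Suppose it holds at $k$, and also $\langle g^k,y-x^k\rangle\ge\delta$. Then $y\in C_k$, so the algorithm continues. Since $x^{k+1}$ is the projection of $0$ onto $C_k$, we get $\langle x^{k+1},y-x^{k+1}\rangle\ge0$.

The algorithm stops, so some iterate $x=x^k$ has $\langle x,y-x\rangle\ge0$ and $\langle g^k,y-x\rangle<\delta$. The first inequality is equivalent to $\|x-y/2\|\le\|y\|/2$. It implies $\|y-x\|\le B$, and Assumption 3 then gives the second claim. $\square$

The lemma gives the query bound. For a target $y=\theta x^*$ with $0<\theta\le1$, the iterate it supplies also satisfies

$$\langle d^*,x\rangle\le\frac\theta2\big(R^*+M\|d^*\|\big)\le\frac{\theta R^*}\beta. \tag{EC.4}$$

Let $V$ be the supremum of $R(tx)$ over iterates $x$ and $t\in[0,1]$. Under Assumption 1, the function $t\mapsto\langle d(tx),x\rangle$ is nonincreasing and at most $BL$. Rounding $t$ down to a multiple of $1/J$ therefore loses at most $BL/J\le\delta$ in revenue. Selecting by estimated revenue loses at most $2B\xi$ more. Thus

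$$V\le R(\hat x)+2\zeta. \tag{EC.5}$$

*Part (a).* Let $r=\rho(\beta)+\varepsilon$ and $\lambda=e^{1-r}$. Since $re^{1-r}$ decreases on $[1,\infty)$, we have $\lambda\le\beta/r$.

Apply the lemma with $y=x^*$. By (1), the resulting iterate has $U(x)\le U(x^*)+\zeta$. Also by (1), the function $t\mapsto U(tx)$ is convex and Lipschitz, with subgradient $-\langle d(tx),x\rangle$. Therefore

$$U(\lambda x)-U(x)=\int_\lambda^1R(tx)\,\frac{dt}t\le(r-1)V .$$

On the other hand, (1) and (EC.4) give

$$U(\lambda x)-U(x^*)\ge R^*-\lambda\langle d^*,x\rangle\ge\frac{r-1}rR^*.$$

Combining these three inequalities yields $R^*/r\le V+\zeta/(r-1)$. Now use $r-1\ge\varepsilon$ and (EC.5).

*Part (b).* Let $r=\mu+\varepsilon$ and $\theta=2/(1+r)$. By (2), $4r/(1+r)^2\le\beta$, so $\theta/\beta\le(1+r)/(2r)$.

Apply the lemma with $y=\theta x^*$. The resulting iterate satisfies $\theta\langle d(x),x^*\rangle\le R(x)+\zeta$. By Assumption 1 and (EC.4),

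$$R^*+R(x)\le\langle d(x),x^*\rangle+\langle d^*,x\rangle\le\frac{1+r}2\big(R(x)+\zeta\big)+\frac{1+r}{2r}R^*.$$

Rearranging gives

$$\frac{R^*}r\le R(x)+\frac{r+1}{r-1}\zeta\le V+\frac{3\zeta}\varepsilon.$$

The result follows from (EC.5). $\square$

### Proof of Theorem 3

We hide one profitable price vector behind an equal-revenue demand curve. Hiding a random partition from an oracle is a standard device; see Feige et al. (2011).

*Parameters.* Put $V=\beta/r$ and $b=\sqrt{1-\beta}$. Choose $h_0\in(\beta,1)$ such that

$$\text{(a)}\ \ V\big(1+\ln(h_0/V)\big)>\beta,\qquad\text{or, respectively,}\qquad\text{(b)}\ \ 4Vh_0>(V+\beta)^2. \tag{EC.6}$$

This is possible by continuity. At $h_0=1$, the conditions read $re^{1-r}>\beta$ and $4r/(1+r)^2>\beta$, and these hold in the respective cases.

Let $\nu=(1-h_0)/3$ and $m=\lceil\nu n\rceil$. Take $n$ large enough that $2m/n\le1-h_0$. Set $q=(2/n)\mathbf 1$ and $B=2\sqrt n$, so that $BL=4$.

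For $x\ge0$, let $I(x)$ index its $n-m$ smallest coordinates, with a fixed rule for ties, and put

$$h(x)=\frac1n\sum_{i\in I(x)}x_i .$$

*The hidden point.* Draw $\sigma$ uniformly from the vectors in $\{-1,1\}^n$ with $\sum_i\sigma_i\le0$. Define

$$x^*=\mathbf 1-b\sigma\in X,\qquad d^*=(\mathbf 1+b\sigma)/n\in[0,q].$$

Then $\langle x^*,d^*\rangle=1-b^2=\beta$, and

$$\|x^*\|\|d^*\|\le\frac{\|\mathbf 1-b\sigma\|^2+\|\mathbf 1+b\sigma\|^2}{2n}=1+b^2=\frac\beta\alpha .$$

Hence any instance with $d(x^*)=d^*$ has $\mathrm{OPT}_\alpha\ge\beta$. The coordinates of $x^*$ are at most $2$ and average at least $1$, so $h(x^*)\ge1-2m/n\ge h_0$.

Call $x\ge0$ *ordinary* if $\langle d^*,x\rangle\ge h(x)$. The point $x^*$ is not ordinary, since $\beta<h_0$. We claim that for every fixed $x\ge0$,

$$\Pr(x\text{ is not ordinary})\le2e^{-\nu^2n/2}. \tag{EC.7}$$

Sort the coordinates as $x_{(1)}\ge\dots\ge x_{(n)}$, and put $x_{(n+1)}=0$. Let $S_j$ be the sum of the first $j$ signs in this order. Summation by parts gives

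$$n\big(\langle d^*,x\rangle-h(x)\big)=\sum_{j=1}^n\big(x_{(j)}-x_{(j+1)}\big)\big(j+bS_j-(j-m)^+\big).$$

We always have $j+bS_j\ge0$. So every term is nonnegative if $\min_jS_j\ge-m$. For independent uniform signs, the maximal inequality of Hoeffding (1963) gives $\Pr(\min_jS_j<-m)\le e^{-m^2/(2n)}$. Conditioning on $\sum_i\sigma_i\le0$ at most doubles this probability, which proves (EC.7).

In each case, we now construct a map $d_0$ that is independent of $\sigma$ and earns at most $V$ everywhere. We also construct an admissible demand $d$ with $d(x^*)=d^*$ and $d=d_0$ at all ordinary points.

*Case (a).* A buyer may buy nothing, or a standard bundle $(t/n)\mathbf 1_I$ with $|I|=n-m$ and $V/h_0\le t\le1$. Such a bundle has value $V(1+\ln(th_0/V))$.

At prices $x$, a best standard bundle has $I=I(x)$, with $t$ equal to $V/h(x)$ truncated to the allowed interval (and $t=1$ if $h(x)=0$). If $h(x)\le h_0$, this bundle costs at most $V$. If $h(x)\ge h_0$, its surplus is $V(1-h(x)/h_0)\le0$. Let $d_0(x)$ be this bundle when $h(x)\le h_0$, and zero otherwise.

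To obtain $d$, also offer the bundle $d^*$ with value $\beta$. Set $d(x)=d^*$ whenever this bundle is optimal, and $d(x)=d_0(x)$ otherwise. This is the demand of a quasilinear buyer, so Assumption 2 holds.

At an ordinary $x$, the surplus of $d^*$ is at most $\beta-h(x)$. By (EC.6), the standard bundle with $I=I(x)$ and $t=1$ gives strictly more, so $d(x)=d_0(x)$. At $x^*$, the bundle $d^*$ gives surplus zero and no option gives more, so $d(x^*)=d^*$. The buyer never pays more than $\beta$, and hence $\mathrm{OPT}_\alpha=\mathrm{OPT}=\beta$.

*Case (b).* Let $t(x)=\min\{1,V/h(x)\}$ and $d_0(x)=(t(x)/n)\mathbf 1_{I(x)}$. Its revenue is $t(x)h(x)\le V$. The pair $(t(x),I(x))$ maximizes

$$V\ln t-(t/n)\langle x,\mathbf 1_I\rangle\qquad\text{over }0<t\le1,\ |I|=n-m,$$

so $d_0$ obeys the law of demand. For an ordinary $x$, writing $t=t(x)$ and $h=h(x)$, we have

$$\langle d_0(x)-d^*,x-x^*\rangle\le th+\beta-th_0-h .$$

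If $h\le V$, the right side is $\beta-h_0<0$. If $h>V$, then by (EC.6) it is

$$V+\beta-\frac{Vh_0}h-h\le V+\beta-2\sqrt{Vh_0}<0.$$

So the partial map equal to $d_0$ on ordinary points and to $d^*$ at $x^*$ obeys the law of demand.

We extend it by the following case of the theorem of Debrunner and Flor (1964). Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $\Gamma\subset\mathbb R^n\times C$ satisfy $\langle y-y',x-x'\rangle\le0$ for all $(x,y),(x',y')\in\Gamma$. Then for every $x_0\in\mathbb R^n$, there is $y_0\in C$ such that $\Gamma\cup\{(x_0,y_0)\}$ has the same property.

With $C=[0,q]$, this theorem and Zorn's lemma extend our partial map to a demand $d:\mathbb R^n_+\to[0,q]$ satisfying Assumption 1.

*The algorithm's run.* Fix the algorithm's random seed and run it against $d_0$. Its queries and output are at most $Q+1$ points that do not depend on $\sigma$. By (EC.7), all of them are ordinary except with probability at most $2(Q+1)e^{-\nu^2n/2}$. When they are all ordinary, the run against $d$ is identical, and its output earns at most $V=\beta/r$. Averaging over the seed shows that some fixed $\sigma$ satisfies the stated bound. $\square$

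### Proof of Proposition 3

Relabel the products so that $f_1\le\dots\le f_n$. Let $a_i=i^{-1/2}$, $d_i(x)=(2a_i-x_i)^+$, $q=2a$ and $B=2\|a\|$. Assumption 2 holds with $U(x)=\frac12\|d(x)\|^2$. The optimum is $x^*=a=d(x^*)$, so it is $1$-aligned. Its revenue is $\|a\|^2=\sum_i1/i\ge\ln n$, and $BL=4\|a\|^2$.

At a nonnegative multiple of $f$, the products with positive sales, if any, form an initial segment $\{1,\dots,k\}$. Each has markup less than $2a_k$. Revenue is therefore at most

$$2a_k\sum_{i\le k}2a_i\le\frac{4}{\sqrt k}\cdot2\sqrt k=8.\qquad\square$$
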